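# The Price of Symmetry in Bayesian Cubature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully symmetric point sets make Bayesian cubature cheap in high dimension, but it has not been known how much accuracy they give up. We answer this question for a Gaussian measure on $\mathbb R^m$ and isotropic kernels with length-scale of order $\sqrt m$. Let the budget be $N=m^\kappa$ points, with $\kappa$ not an integer and $q=\lfloor\kappa\rfloor$. For Matérn, rational quadratic and all other multi-scale kernels, the smallest posterior variance over fully symmetric sets is $m^{-\lceil q/2\rceil}$ up to logarithmic factors, whereas the smallest over all point sets is of order $1/N$. Symmetry therefore costs a square root. The lower bound applies also to sparse grids, and for the standard kernels the loss persists until $N$ is exponential in $m$. The upper bound is attained by explicit generator vectors that do not depend on the kernel. Among the kernels that are isotropic in every dimension, the Gaussian kernel is the only one for which symmetry costs nothing. For it, fully symmetric sets are asymptotically optimal among all point sets, including the constant.

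**Keywords:** probabilistic numerics · numerical integration · fully symmetric sets · sparse grids · lower bounds

## 1 Introduction

We study the approximation of an integral
$$I(f)=\int_{\mathbb R^m} f(x)\,\mathrm d\nu(x)$$
from $N$ evaluations of $f$ when the dimension $m$ is large. Bayesian cubature [1, 14, 17] places a Gaussian process prior with kernel $k$ on $f$ and reports the posterior distribution of $I(f)$. In general this takes $O(N^3)$ operations.

Karvonen and Särkkä [11] showed that the cost drops to $O(J^3+JN)$ when the points form a union of $J$ fully symmetric sets. Karvonen, Särkkä and Oates [12] extended this to Bayes–Sard and multi-output cubature and applied it in dimensions up to 299. Such sets, which include many sparse grids, have a long history in polynomial cubature [3, 16] and are among the designs suggested for high-dimensional Bayesian cubature [15].

Each fully symmetric set is determined by a generator vector, which the user must choose. Section 6.1 of [12] raises the problem of choosing the generators to minimise the posterior variance. It judges the problem to be apparently intractable and offers heuristics. Behind it lies a more basic question: even with the best generators, how much accuracy is paid for the saving in computation?

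Existing theory does not settle this. Minimal errors for the Gaussian kernel have been studied through exponential convergence and tractability [5, 10, 13]. Sparse grids are known to lose logarithmic factors for mixed smoothness in fixed dimension [2]. We are not aware of an earlier determination of the best accuracy of fully symmetric sets when $N$ and $m$ grow together.

Table 1 summarises our answer.

**Table 1.** Order of the smallest posterior variance as $m\to\infty$, for $N=\lfloor m^\kappa\rfloor$, non-integer $\kappa$ and $q=\lfloor\kappa\rfloor$.

| Kernel | All point sets | Fully symmetric sets |
|---|---|---|
| Matérn, rational quadratic, any multi-scale kernel | $m^{-\kappa}$ | $m^{-\lceil q/2\rceil}$, up to logarithms |
| Gaussian | $m^{-(q+1)}$ | $m^{-(q+1)}$, with the same constant |

There are three contributions.

*First*, we prove a lower bound for every point set whose points have few non-zero coordinates, with arbitrary weights (Theorem 1). For Matérn kernels of any smoothness, it shows that every fully symmetric design is worse than plain Monte Carlo in the range $m^{1+\varepsilon}\le N\le e^{\delta m}$, once $m$ is large.

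*Second*, we construct generators that match this bound for all kernels at once (Theorem 2). This gives the square-root law (Theorem 3), which is the main result.

*Third*, we solve the generator problem for the Gaussian kernel with the sharp constant, and show that this kernel is the only exception (Theorems 4 and 5).

Several ingredients are borrowed. The lower bound applies Hermite's two-point formula [6], familiar from Padé approximation of the exponential, to a product of Gaussians. The bounds for arbitrary point sets use Vybíral's inequality [21], in the manner of Hinrichs, Krieg, Novak and Vybíral [7]. Replacing a Taylor expansion by finite differences, as we do for the Gaussian kernel, is a standard device; see for example [8]. Staircases of exponents like those in Table 1 are known for kernel regression with random points [4].

Section 2 sets up the problem. Section 3 proves the lower bound and Section 4 constructs the matching generators. Section 5 treats the Gaussian kernel and arbitrary point sets. Section 6 discusses what remains open.

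## 2 Background

### 2.1 Standard Bayesian Cubature

A *rule* on a finite set $X\subset\mathbb R^m$ is a signed measure $\mu=\sum_{x\in X}w_x\delta_x$. Its worst-case error $e(\mu)$ over the unit ball of the reproducing kernel Hilbert space $\mathcal H(k)$ satisfies
$$e(\mu)^2=\iint k\;\mathrm d(\nu-\mu)\,\mathrm d(\nu-\mu).$$
The posterior variance of Bayesian cubature is $\sigma^2(X)=\min_\mu e(\mu)^2$, the minimum being over all rules on $X$ [1].

Let $\sigma_*^2(N)$ be the infimum of $\sigma^2(X)$ over sets of at most $N$ points. All our kernels have $k(x,x)=1$, so independent samples from $\nu$ with equal weights give
$$\sigma_*^2(N)\le 1/N. \tag{1}$$

### 2.2 Isotropic Kernels in High Dimension

Throughout, $\nu=\mathrm N(0,I_m/m)$ and
$$k=\int_{(0,\infty)}k_t\,\mathrm d\rho(t),\qquad k_t(x,y)=e^{-t|x-y|^2/2}, \tag{2}$$
where $\rho$ is a probability measure that does not depend on $m$. By Schoenberg's theorem [19], these are exactly the normalised continuous isotropic kernels that vanish at infinity and are positive definite in every dimension.

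After rescaling by $\sqrt m$, this is the standard Gaussian measure with a length-scale proportional to $\sqrt m$, the typical distance between two samples. In particular, $k_1$ corresponds to the choice $\ell=\sqrt m$ in [12, Section 6.2].

We call $k$ *Gaussian* if $\rho$ is a point mass. We call it *multi-scale* if the support of $\rho$ contains points $0<s<t<2s$. The usual non-Gaussian kernels are multi-scale. They even satisfy the stronger condition

**(D)** $\rho$ has a density bounded below by $c_0e^{-C_0t}$ on $[1,\infty)$, for some $c_0,C_0>0$.

Indeed, $\rho$ is inverse gamma with shape $\alpha$ for the Matérn kernel of smoothness $\alpha$, gamma for rational quadratic kernels, and one-sided stable for non-Gaussian powered exponential kernels.

Write $e_t(\mu)$ for the worst-case error with kernel $k_t$, and $\hat\mu$ for the Fourier transform of $\mu$. Then
$$e(\mu)^2=\int e_t(\mu)^2\,\mathrm d\rho(t),\qquad e_t(\mu)^2=\mathbb E\,|\hat\nu(\xi)-\hat\mu(\xi)|^2,\quad \xi\sim\mathrm N(0,tI_m). \tag{3}$$
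Hence, if $T_1$ and $T_2$ are intervals of positive $\rho$-measure, there are $s\in T_1$ and $t\in T_2$ with
$$e_s(\mu)^2,\ e_t(\mu)^2\le \frac{e(\mu)^2}{\min\{\rho(T_1),\rho(T_2)\}}. \tag{4}$$

The space $\mathcal H(k_t)$ is the tensor product of $m$ univariate spaces. The functions $x^\alpha e^{-t|x|^2/2}$, $\alpha\in\mathbb N_0^m$, form an orthogonal basis of it [20], with
$$\big\|x^\alpha e^{-t|x|^2/2}\big\|_{\mathcal H(k_t)}^2=\alpha!\,t^{-|\alpha|}. \tag{5}$$

### 2.3 Fully Symmetric Point Sets

The *fully symmetric set* $[\lambda]$ consists of all vectors obtained from the *generator vector* $\lambda\in\mathbb R^m$ by permuting coordinates and changing signs. Let $\sigma^2_{\rm FS}(N)$ be the infimum of $\sigma^2(X)$ over unions $X$ of fully symmetric sets with $\#X\le N$.

Call a point set *$q$-sparse* if each of its points has at most $q$ non-zero coordinates.

**Lemma 1.** *Let $X$ be a union of fully symmetric sets with $\#X\le N$, and let $q$ be the largest number of non-zero coordinates of a point of $X$. Then*
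$$N\ge 2^q\binom mq\ge(2m/q)^q,$$
*where the right side is $1$ if $q=0$. In particular, if $N\le m^\kappa$ with $\kappa$ fixed and $m$ large, then $X$ is $\lfloor\kappa\rfloor$-sparse.*

*Proof.* The positions and signs of the $q$ non-zero coordinates can be chosen freely. If $q>\kappa$, then $2^q\binom mq\ge\min\{\binom m{\lfloor\kappa\rfloor+1},2^{m/2}\}$, which exceeds $m^\kappa$ for large $m$. ∎

## 3 A Lower Bound for Fully Symmetric Bayesian Cubature

The obstruction is that a sparse rule cannot be very accurate at two length-scales simultaneously.

### 3.1 An Inequality for Two Length-Scales

**Lemma 2.** *Let $0<s<t$, and let $a,b\ge0$ be integers with $q=a+b<m$. If $a\ge1$, assume that $t<2s$. Put*
$$\theta_r=\Big(1-\frac{(t-s)^2}{r^2}\Big)^{-1/2}-1,\qquad \Lambda_s=\sum_{j=0}^a\binom mj\theta_s^j,\qquad \Lambda_t=\sum_{j=0}^b\binom mj\theta_t^j,$$
*with $\Lambda_s=1$ if $a=0$. Then every rule $\mu$ on a $q$-sparse set satisfies*
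$$\Lambda_s^{1/2}e_s(\mu)+\Lambda_t^{1/2}e_t(\mu)\ \ge\ 2^{-q}e^{-t/2}\left[\frac{t-s}{2(q+1)(1+t/m)^{3/2}}\right]^{q+1}. \tag{6}$$

*Proof.* Let $\chi_r(y)=e^{-ry^2/2}$ for $y\in\mathbb R$, and define
$$\Pi_x(\lambda)=\prod_{i=1}^m\big((1-\lambda)\chi_t(x_i)+\lambda\chi_s(x_i)\big),\qquad f(x)=\frac1{a!\,b!}\int_0^1\lambda^a(1-\lambda)^b\,\Pi_x^{(q+1)}(\lambda)\,\mathrm d\lambda .$$
A factor of $\Pi_x$ equals $1$ when $x_i=0$. If $x$ has at most $q$ non-zero coordinates, then $\Pi_x$ is a polynomial in $\lambda$ of degree at most $q$, and so $f(x)=0$. Thus $\mu(f)=0$.

Next we bound the integral of $f$. Put $A_r=(1+r/m)^{-1/2}$. Then
$$\int\Pi_x(\lambda)\,\mathrm d\nu(x)=\big((1-\lambda)A_t+\lambda A_s\big)^m.$$
Differentiate $q+1$ times, and use $A_t\le A_s\le 1$ and $\int_0^1\lambda^a(1-\lambda)^b\,\mathrm d\lambda=a!\,b!/(q+1)!$. This gives
$$\nu(f)\ge\binom m{q+1}(A_s-A_t)^{q+1}A_t^m\ \ge\ e^{-t/2}\left[\frac{t-s}{2(q+1)(1+t/m)^{3/2}}\right]^{q+1}. \tag{7}$$
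The last step uses $\binom m{q+1}\ge(m/(q+1))^{q+1}$, the mean value theorem for $A_s-A_t$, and $A_t^m\ge e^{-t/2}$.

It remains to split $f$ between the two spaces. For $r\in\{s,t\}$ let
$$U_{r,j}(x)=\sum_{|S|=j}\ \prod_{i\in S}(\chi_s-\chi_t)(x_i)\prod_{i\notin S}\chi_r(x_i),$$
where $S$ ranges over subsets of $\{1,\dots,m\}$. Then $\Pi_x^{(j)}(0)=j!\,U_{t,j}(x)$ and $\Pi_x^{(j)}(1)=j!\,U_{s,j}(x)$.

Integrate by parts $q+1$ times in the definition of $f$. The polynomial $\lambda^a(1-\lambda)^b$ has degree $q$, so only boundary terms remain. Its derivative of order $q-j$ at $0$ has modulus $(q-j)!\binom bj$, which is zero for $j>b$. At $1$ the same holds with $a$ in place of $b$. Hence $f=f_s+f_t$, where
$$f_s=\sum_{j=0}^a\pm\binom{q-j}{b}U_{s,j},\qquad f_t=\sum_{j=0}^b\pm\binom{q-j}{a}U_{t,j}.$$

By (5), in the univariate space of $k_r$ the function $\chi_r$ has norm one. The function $\chi_s-\chi_t$ is orthogonal to it and has squared norm
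$$\sum_{j\ge1}\binom{2j}{j}\Big(\frac{t-s}{2r}\Big)^{2j}=\theta_r,$$
provided that $t-s<r$. This proviso always holds for $r=t$. For $r=s$ it is needed only when $a\ge1$, and is then assumed.

The products indexed by different sets $S$ are therefore orthogonal in $\mathcal H(k_r)$, and $\|f_r\|^2_{\mathcal H(k_r)}\le4^q\Lambda_r$. Finally,
$$\nu(f)=(\nu-\mu)(f_s)+(\nu-\mu)(f_t)\le2^q\big(\Lambda_s^{1/2}e_s(\mu)+\Lambda_t^{1/2}e_t(\mu)\big).$$
Together with (7), this proves (6). ∎

### 3.2 Consequences for the Posterior Variance

**Theorem 1.** *Let $X\subset\mathbb R^m$ be $q$-sparse, with $0\le q<m$, and put $d=\lceil q/2\rceil$. The following bounds hold with a constant $c\in(0,1]$ that depends only on $\rho$.*

*(a) If $k$ is multi-scale, then $\sigma^2(X)\ge\big(c/(q+1)\big)^{2q+2}\,m^{-d}$.*

*(b) If $k$ is not Gaussian, then $\sigma^2(X)\ge\big(c/(q+1)\big)^{2q+2}\,m^{-q}$.*

*(c) If (D) holds, then $\sigma^2(X)\ge c^{\,q+1}\big((q+1)/m\big)^{d}$.*

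*Proof.* Let $\mu$ be the rule on $X$ with $e(\mu)^2=\sigma^2(X)$. In each case we choose intervals $T_1,T_2$, take $s,t$ from (4), and apply Lemma 2. The value of $c$ may change from line to line.

(a) Choose disjoint compact intervals $T_1<T_2$ in $(0,\infty)$, of positive $\rho$-measure, with $\max T_2<2\min T_1$. Take $a=\lfloor q/2\rfloor$ and $b=d$. Then $\theta_s,\theta_t\le\Theta$ for some $\Theta\ge1$ that depends only on $\rho$. So $\Lambda_s,\Lambda_t\le(q+1)\Theta^qm^d$. The right side of (6) is at least $(c/(q+1))^{q+1}$, and the claim follows.

(b) Choose the intervals in the same way, but without the condition $\max T_2<2\min T_1$. Take $a=0$ and $b=q$. Then $\Lambda_s=1$ and $\Lambda_t\le(q+1)\Theta^qm^q$.

(c) Put $r=q+1\le m$, $T_1=[4r,5r]$ and $T_2=[6r,7r]$. By (D), $\rho(T_i)\ge c^r$. We have $r\le t-s\le3s/4$ and $t/m\le7$. Hence $\theta_s,\theta_t\le1$, and the right side of (6) is at least $c^r$. Take $a=\lfloor q/2\rfloor$ and $b=d$. For $q\ge1$ we have $d\ge r/3$, so
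$$\Lambda_s,\Lambda_t\le\sum_{j\le d}\binom mj\le(em/d)^d\le(3em/r)^d.$$
For $q=0$ both equal $1$. The claim follows. ∎

**Corollary 1.** *Assume (D). For every $\varepsilon>0$ there are $c,\delta>0$ such that*
$$\sigma_{\rm FS}^2(N)\ge c\,m^{-1/2}N^{-1/2-\varepsilon}\qquad\text{for all } m \text{ and all }N\le e^{\delta m}.$$

*Proof.* Let $X$ and $q$ be as in Lemma 1. Then $q\le\delta m/\log2$, which is less than $m$ for small $\delta$. Since $d\le(q+1)/2$, Lemma 1 gives
$$\big((q+1)/m\big)^d\ge m^{-1/2}(q/m)^{q/2}\ge m^{-1/2}N^{-1/2}.$$
Let $c$ be the constant in Theorem 1(c). If $\delta$ is small enough, then $(2m/q)^\varepsilon\ge1/c$, and so $c^q\ge N^{-\varepsilon}$ by Lemma 1. ∎

Comparison with (1) shows that, for large $m$, Monte Carlo beats every fully symmetric design from slightly superlinear budgets up to exponential ones.

**Remark 1.** Theorem 1 uses sparsity and no symmetry. It therefore covers every Smolyak grid of level $q$ built on univariate rules that begin with the single node $0$. The grid with $m=299$ and $N=179{,}400$ in [12, Section 6.2] is 2-sparse by Lemma 1. For grids of that type, $N\asymp m^2$, while a Matérn prior leaves a variance of order at least $1/m$.

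**Remark 2.** The weights in Lemma 2 are arbitrary. The bounds thus apply also to Bayes–Sard cubature, and to the worst-case error of the rules obtained from the symmetric change of measure in [12].

The measure enters only through $A_r$. Suppose its coordinates are independent copies of $Y/\sqrt m$, with $0<\mathbb EY^2<\infty$. Then $A_r=\mathbb Ee^{-rY^2/(2m)}$, and
$$m(A_s-A_t)\to(t-s)\mathbb EY^2/2,\qquad A_t^m\to e^{-t\mathbb EY^2/2},$$
locally uniformly in $s$ and $t$. So for fixed $q$, the orders $m^{-d}$ and $m^{-q}$ in (a) and (b) remain valid lower bounds. This includes the uniform measure on a cube.

## 4 Generator Vectors of Optimal Order

We now construct rules with $2d-1$ non-zero coordinates per point whose squared error is essentially $m^{-d}$ for all $t$ at once. By (3), we must approximate $\hat\nu$. In this section $C$ denotes absolute constants.

For $\xi\in\mathbb R^m$ put $u=|\xi|^2/m$. For $a,h\ge0$ define
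$$\Phi_a=\frac1m\sum_{i=1}^m\cos(\sqrt a\,\xi_i),\qquad D_a=e^{-au/2},\qquad Z_a=\Phi_a-D_a,\qquad G_{a,h}=\Phi_{a+h}-\Phi_a\Phi_h .$$
Here $D_1=\hat\nu$, and $\Phi_a$ is the Fourier transform of the uniform distribution on $[\sqrt a,0,\dots,0]$. A product of $r$ functions $\Phi_a$ is therefore the transform of a measure on an $r$-sparse union of fully symmetric sets.

Each factor $G_{a,h}$ uses two coordinates and gains a factor $m^{-1/2}$, whatever the value of $t$. This is the source of the exponent $\lceil q/2\rceil$.

### 4.1 Two Lemmas

Let $\|\cdot\|_p$ be the $L^p$ norm for $\xi\sim\mathrm N(0,tI_m)$. We use the Marcinkiewicz–Zygmund inequality in the following form [18]. If $Y_1,\dots,Y_m$ are independent, identically distributed and centred, and $p\ge2$, then
$$\Big\|\frac1m\sum_iY_i\Big\|_p\le C\sqrt{p/m}\,\|Y_1\|_p. \tag{8}$$

We also need the bound
$$\big|\partial_a^j\cos(\sqrt a\,y)\big|\le y^{2j}\qquad(a\ge0,\ y\in\mathbb R). \tag{9}$$
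To see it, note that $\varphi(v)=\cos\sqrt v$ satisfies $\varphi'(v)=-\frac12\int_0^1\varphi(r^2v)\,\mathrm dr$. By induction, $|\varphi^{(j)}|\le1$ on $[0,\infty)$.

**Lemma 3.** *For all $p\ge2$, $t>0$ and $a,h\ge0$,*
$$\|Z_h\|_p,\ \|G_{a,h}\|_p\le Cp^{3/2}\min\{1,th\}\,m^{-1/2}.$$

*Proof.* Put $\bar\Phi_a=\Phi_a-\mathbb E\Phi_a=\Phi_a-e^{-ta/2}$. By (9),
$$|\cos(\sqrt{a+h}\,\xi_1)-\cos(\sqrt a\,\xi_1)|\le\min\{2,h\xi_1^2\},$$
and $\|\xi_1^2\|_p\le Cpt$. By (8), the claimed bound therefore holds for $\bar\Phi_{a+h}-\bar\Phi_a$, and in particular for $\bar\Phi_h$.

We also have $\|\bar\Phi_a\|_{2p}\le C\sqrt{p/m}$ and $\|1-\Phi_h\|_{2p}\le Cp\min\{1,th\}$. The bound for $G_{a,h}$ now follows from Hölder's inequality and the identity
$$G_{a,h}=(\bar\Phi_{a+h}-\bar\Phi_a)+\bar\Phi_a(1-\Phi_h)-e^{-ta/2}\bar\Phi_h .$$

For $Z_h$, put $V=u/t$ and $\tau=th/2$, so that $Z_h=\bar\Phi_h-(e^{-\tau V}-e^{-\tau})$. Treating $V\ge1/2$ and $V<1/2$ separately gives
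$$|e^{-\tau V}-e^{-\tau}|\le\min\{2,\tau\}\,|V-1|.$$
By (8), $\|V-1\|_p\le Cp^{3/2}m^{-1/2}$. ∎

The next lemma expresses $Z_a$ through the functions $G$, up to products of two factors $Z$ and a very small remainder.

**Lemma 4.** *Let $L\ge1$ and $n\ge2L^2$ be integers. There are numbers $\gamma_1,\dots,\gamma_{n-1}$, depending only on $L$ and $n$, with $\sum_i|\gamma_i|\le3Ln$ and the following property. For every $a\in[0,1]$, with $h=a/n$,*
$$Z_a=\sum_{i=1}^{n-1}\gamma_i\,\big(G_{ih,h}+Z_{ih}Z_h\big)\,D_{a-(i+1)h}+B_a, \tag{10}$$
*where, for all $t$ and $m$,*
$$\|B_a\|_2\le\beta:=4n\,(64L^3/n)^{L+1}.$$

*Proof.* The case $a=0$ is trivial, so let $a>0$. Put
$$W(b)=Z_bD_{a-b}=\Phi_bD_{a-b}-D_a,\qquad 0\le b\le a.$$
Substituting $\Phi=D+Z$ and using $D_bD_h=D_{b+h}$ gives
$$H_i:=\big(G_{ih,h}+Z_{ih}Z_h\big)D_{a-(i+1)h}=W((i+1)h)-W(ih)-W(h).$$
Summing over $i$,
$$W(jh)=jW(h)+\sum_{i<j}H_i\qquad(1\le j\le n). \tag{11}$$

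We eliminate $W(h)$ by extrapolation. For $1\le j\le L$ let
$$\omega_j=2(-1)^{j-1}\binom{2L}{L+j}\Big/\binom{2L}{L},$$
so that $|\omega_j|\le2$. The central difference of order $2L$ annihilates polynomials of lower degree. Hence $\sum_j\omega_j=1$, and $\sum_j\omega_jj^{2r}=0$ for $1\le r<L$.

Put $R=\sum_j\omega_jj^{-2}W(j^2h)$. By (11),
$$W(h)=R-\sum_j\omega_jj^{-2}\sum_{i<j^2}H_i.$$
Insert this in (11) with $j=n$, where $W(nh)=Z_a$. We obtain (10) with
$$\gamma_i=1-n\sum_{j\le L:\ j^2>i}\omega_jj^{-2},\qquad B_a=nR.$$
In particular, $\sum_i|\gamma_i|\le n+2Ln\le3Ln$.

It remains to bound $R$. The derivatives of $\Phi_b$ and $D_b$ at $b=0$ both equal $-u/2$, so $W(0)=W'(0)=0$. The Taylor polynomial of $W$ of degree $L$ at $0$ therefore contributes nothing to $R$. Since $L^2h\le a/2$ and $\sum_j2j^{-2}<4$,
$$|R|\le\frac{4(L^2h)^{L+1}}{(L+1)!}\sup_{b\le a/2}|W^{(L+1)}(b)|.$$

Let $V_j=m^{-1}\sum_i\xi_i^{2j}$. The power mean inequality gives $V_ju^{L+1-j}\le V_{L+1}$ for $0\le j\le L+1$. By Leibniz's rule and (9), the supremum above is thus at most $2^{L+1}V_{L+1}e^{-au/4}$. Using $y^{L+1}e^{-y}\le(L+1)!$ with $y=au/4$, we get
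$$|R|\le4\,(8L^2/n)^{L+1}\,V_{L+1}/u^{L+1}.$$

Finally, $V_{L+1}/u^{L+1}=m^{-1}\sum_i(m\zeta_i^2)^{L+1}$, where $\zeta=\xi/|\xi|$ is uniform on the unit sphere. We have $\mathbb E(m\zeta_1^2)^r\le(2r-1)!!\le(2r)^r$. By Minkowski's inequality,
$$\|V_{L+1}/u^{L+1}\|_2\le(4L+4)^{L+1}\le(8L)^{L+1}. \qquad ∎$$

### 4.2 The Construction

**Theorem 2.** *(a) For all $d\ge1$ and $m\ge8$ there is a rule $\mu$, with weights summing to one, on a union of $J$ fully symmetric sets with $N$ points in total, such that*
$$J\le(d\log m)^{Cd},\qquad N\le(d\log m)^{Cd}\,m^{2d-1},\qquad \sup_{t>0}e_t(\mu)^2\le(d\log m)^{Cd}\,m^{-d}.$$

*(b) For fixed $d\ge1$ and $\varepsilon>0$, and all large $m$, there is a rule on a union of fully symmetric sets, with weights summing to one and $N\le m^{2d-1+\varepsilon}$, such that*
$$e_t(\mu)^2\le C_{d,\varepsilon}(1+t^{2d})\,m^{-d}\qquad\text{for all }t>0.$$

*Proof.* Fix $L$ and $n$ as in Lemma 4. A *word* is a product
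$$G_{a_1,h_1}\cdots G_{a_g,h_g}\,Z_{b_1}\cdots Z_{b_z}\,D_v$$
whose subscripts are non-negative and sum to one. Its *type* is $(g,z)$, its *order* is $g+z$, and its *size* is $h_1\cdots h_g\,b_1\cdots b_z$.

We start from the word $\hat\nu=D_1$ and proceed in rounds. In each round, every word of order less than $d$ is rewritten by one of two substitutions.

- **(S1)** If $z\ge1$, replace $Z_{b_1}$ by the right side of (10) and merge the factors $D$. This produces words of types $(g+1,z-1)$ and $(g,z+1)$, and one *remainder term* containing $B_{b_1}$.
- **(S2)** If $z=0$, replace $D_v$ by $\Phi_v-Z_vD_0$. This produces the *terminal product* $G_{a_1,h_1}\cdots G_{a_g,h_g}\Phi_v$ and one word of type $(g,1)$.

Both substitutions raise $2g+z$ by one and raise the order by at most one. A word of order less than $d$ has $2g+z\le2d-2$. The process therefore stops after at most $2d-1$ rounds, and all words left at the end have order exactly $d$. We have obtained an identity
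$$\hat\nu=(\text{terminal products})+(\text{words of order }d)+(\text{remainder terms}),$$
where each bracket is a linear combination whose coefficients do not depend on $\xi$ or $t$. Define $\hat\mu$ to be the first bracket. At $\xi=0$ the other two brackets vanish, so the weights of $\mu$ sum to one.

*Counting the terms.* The first round produces two terms. Each later round multiplies both the number of terms and the sum of the absolute coefficients by at most $7Ln$. Both quantities are thus at most
$$K=2(7Ln)^{2d-2}.$$

Substitution (S1) multiplies the size of a word by at most $1/n$, and (S2) does not increase it. The sum over words of (absolute coefficient) $\times$ (size) therefore grows by a factor of at most $6L$ per round. At the end it is at most $(6L)^{2d}$.

*The error.* Apply Hölder's inequality and Lemma 3 with $p=2d$, and note that $|D_v|\le1$. A word of order $d$ then has $L^2$ norm at most
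$$(Cd^{3/2})^d\,m^{-d/2}\min\{1,\ t^d\cdot\text{size}\}.$$
Since $|G|,|Z|\le2$, a remainder term has $L^2$ norm at most $2^d\beta$. By (3),
$$e_t(\mu)\le(Cd^{3/2})^d\min\{K,(6L)^{2d}t^d\}\,m^{-d/2}+2^dK\beta. \tag{12}$$

*The points.* A terminal product has $g\le d-1$. It expands into at most $2^d$ products of $r\le2d-1$ functions $\Phi_a$. Each such product is the transform of a convolution of $r$ uniform distributions on sets $[\sqrt a,0,\dots,0]$.

The support of this convolution has at most $(2m)^r$ points and is invariant under permutations and sign changes. It consists of at most $(2r)^r$ fully symmetric sets, because up to a permutation each of the $r$ summands uses one of the first $r$ coordinates. Hence
$$J\le2^dK(4d)^{2d},\qquad N\le2^dK(2m)^{2d-1}. \tag{13}$$

*The parameters.* For (a), take $L=\lceil d\log m\rceil$ and $n=256L^3$. Then $\beta=n4^{-L}\le nm^{-d}$ and $K\le(d\log m)^{Cd}$. The claim follows from (12) and (13).

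For (b), take $n=\lceil m^{\varepsilon/(2d)}\rceil$. Take $L$ independent of $m$ and so large that $K\beta=O(n^{2d-2-L})=O(m^{-d/2})$. Again the claim follows from (12) and (13). ∎

**Remark 3.** For $d=1$ the rule is uniform on $[1,0,\dots,0]$. For $d=2$ it is given by
$$\hat\mu=\Phi_1-\sum_{i=1}^{n-1}\gamma_i\big(\Phi_{(i+1)/n}-\Phi_{i/n}\Phi_{1/n}\big)\Phi_{1-(i+1)/n}.$$
Its generators are $n^{-1/2}(\sqrt i,1,\sqrt{n-i-1},0,\dots,0)$ and $n^{-1/2}(\sqrt{i+1},\sqrt{n-i-1},0,\dots,0)$ for $1\le i<n$, together with the vectors obtained by merging entries with either sign.

For fixed $d$, part (a) uses only polylogarithmically many generators. The algorithm of [11] therefore computes the exact Bayesian weights on these points with $N(\log m)^{O(1)}$ kernel evaluations.

### 4.3 The Square-Root Law

Combining the two bounds gives the main result.

**Theorem 3.** *Let $k$ be multi-scale and let $m\to\infty$.*

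*(i) Let $N=\lfloor m^\kappa\rfloor$, where $\kappa>0$ is not an integer, and put $d=\lceil\lfloor\kappa\rfloor/2\rceil$. There are constants $c,C'>0$ such that, for large $m$,*
$$c\,m^{-d}\le\sigma_{\rm FS}^2(N)\le(\log m)^{C'}m^{-d}.$$
*If $\int t^{2d}\,\mathrm d\rho(t)<\infty$, then $\sigma_{\rm FS}^2(N)\asymp m^{-d}$. This is the case for all rational quadratic kernels, and for Matérn kernels of smoothness $\alpha>2d$.*

*(ii) If $\log N/\log m\to\infty$ and $\log N=m^{o(1)}$, then*
$$\sigma_{\rm FS}^2(N)=N^{-1/2+o(1)}.$$

*Proof.* (i) The lower bound follows from Lemma 1 and Theorem 1(a). For $d=0$ the upper bound is trivial. For $d\ge1$ we have $2d-1\le\lfloor\kappa\rfloor<\kappa$. The rules of Theorem 2 thus have at most $N$ points when $m$ is large and $\varepsilon<\kappa-2d+1$. Integrating their error bounds against $\rho$ gives both upper bounds.

(ii) Let $X$ and $q$ be as in Lemma 1. Then $q\le\log_2N=m^{o(1)}$, and so $N\ge m^{q(1-o(1))}$. Consequently $q+1\le(1+o(1))\log N/\log m$, and Theorem 1(a) gives
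$$\sigma^2(X)\ge m^{-(q+1)(1/2+o(1))}\ge N^{-1/2-o(1)}.$$

For the upper bound, fix $\eta\in(0,1)$ and take $d=\lfloor(1-\eta)\log N/(2\log m)\rfloor$ in Theorem 2(a). Since $d\log m=m^{o(1)}$, the rule has at most $N$ points for large $m$. Its squared error is at most $N^{-(1-\eta)/2+o(1)}$. Now let $\eta\to0$. ∎

The rules of Theorem 2 integrate constants exactly. Theorem 3 therefore holds also for Bayes–Sard cubature with a constant prior mean.

## 5 The Gaussian Kernel and Arbitrary Point Sets

To measure the price of symmetry we also need lower bounds over all point sets. We use the following result.

**Lemma 5** (Vybíral [21, Theorem 1]). *If $\psi$ is a real positive semi-definite kernel and $\mu$ is a rule with at most $N$ points, then*
$$\iint\psi(x,y)^2\,\mathrm d\mu(x)\,\mathrm d\mu(y)\ge\frac1N\Big(\int\psi(x,x)\,\mathrm d\mu(x)\Big)^2.$$

### 5.1 Optimal Generators for the Gaussian Kernel

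For $h>0$ let
$$X_{q,h}=\{h\alpha:\ \alpha\in\mathbb Z^m,\ |\alpha_1|+\dots+|\alpha_m|\le q\}.$$
This is the union of the fully symmetric sets generated by $h$ times the partitions of the integers $0,\dots,q$, padded with zeros. It has $N_q\le(2m+1)^q$ points.

**Theorem 4.** *Let $k=k_t$ and fix $q\ge0$. If $m\to\infty$ and $N_q\le N=o(m^{q+1})$, then*
$$\sigma_{\rm FS}^2(N)\sim\sigma_*^2(N)\sim\frac{e^{-t}}{(q+1)!}\Big(\frac{t^2}{2m}\Big)^{q+1}.$$
*This value is attained asymptotically by $X_{q,h}$ with $h=h(m)$ small enough.*

*Proof.* Put $g(x)=e^{-t|x|^2/2}$. For a finite signed measure $\eta$ let
$$F_\eta(z)=\int g(x)e^{\sqrt t\,z\cdot x}\,\mathrm d\eta(x),\qquad z\in\mathbb C^m.$$
In the Fock norm $\|F\|^2=\pi^{-m}\int|F(z)|^2e^{-|z|^2}\,\mathrm dz$, we have $\langle e^{z\cdot w},e^{z\cdot w'}\rangle=e^{w\cdot w'}$ for real $w,w'$. Hence $e_t(\mu)=\|F_\nu-F_\mu\|$. Homogeneous parts of different degrees are orthogonal.

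With $\tau=t/(m+t)$, we have $F_\nu(z)=(1+t/m)^{-m/2}e^{\tau z\cdot z/2}$. The expansion of $\|e^{\tau z\cdot z/2}\|^2=(1-\tau^2)^{-m/2}$ in powers of $\tau$ shows that the part of $F_\nu$ of degree $2j$ has squared norm
$$b_j=(1+t/m)^{-m}\,\tau^{2j}\binom{m/2+j-1}{j}\sim\frac{e^{-t}}{j!}\Big(\frac{t^2}{2m}\Big)^j .$$
Since $\sup_jb_{j+1}/b_j\to0$, we have $\sum_{j>q}b_j\sim b_{q+1}$.

*Upper bound.* Put $Q_h(z)=\sum_i2(\cosh(\sqrt t\,hz_i)-1)/(th^2)$. The function
$$(1+t/m)^{-m/2}\sum_{j=0}^q\frac{(\tau Q_h/2)^j}{j!}$$
is a linear combination of the functions $e^{\sqrt t z\cdot x}$ with $x\in X_{q,h}$. It therefore equals $F_\mu$ for some rule $\mu$ on $X_{q,h}$.

As $h\to0$ with $m$ fixed, $Q_h\to z\cdot z$ pointwise, and $|Q_h|\le|z|^2e^{\sqrt t|z|}$ for $h\le1$. By dominated convergence, $F_\mu$ tends in norm to the Taylor polynomial of $F_\nu$ of degree $2q$. Thus
$$\limsup_{h\to0}\sigma^2(X_{q,h})\le\sum_{j>q}b_j.$$

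*Lower bound.* Let $\mu$ be any rule with at most $N$ points, and put $j=q+1$ and $c_j=t^{2j}/(2j)!$. The part of degree $2j$ defines the form
$$\langle\eta,\eta'\rangle_j=c_j\iint g(x)g(y)(x\cdot y)^{2j}\,\mathrm d\eta(x)\,\mathrm d\eta'(y).$$
It satisfies $\langle\nu,\nu\rangle_j=b_j$ and $e_t(\mu)^2\ge\langle\nu-\mu,\nu-\mu\rangle_j$.

Put $R(\eta)=\int g(x)|x|^{2j}\,\mathrm d\eta(x)$. Rotation invariance of $\nu$ gives $\langle\mu,\nu\rangle_j=b_jR(\mu)/R(\nu)$. Lemma 5, applied to $\psi=\sqrt{g(x)g(y)}\,(x\cdot y)^j$, gives $\langle\mu,\mu\rangle_j\ge c_jR(\mu)^2/N$. Minimising over the value of $R(\mu)$ yields
$$e_t(\mu)^2\ge b_j\Big(1-\frac{Nb_j}{c_jR(\nu)^2}\Big).$$
Since $R(\nu)\to e^{-t/2}$ and $Nb_j\to0$, the right side is $(1-o(1))\,b_{q+1}$. ∎

**Remark 4.** This optimality is fragile. Fix any $s$ with $t/2<s<t$. By Lemma 2, no rule on a $q$-sparse set has squared error $o(m^{-\lceil q/2\rceil})$ for both $k_s$ and $k_t$. An arbitrarily small fixed error in the length-scale thus reduces the exponent from $q+1$ to at most $\lceil q/2\rceil$.

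This matters because symmetric designs do not easily allow the length-scale to be calibrated [12, Section 7]. See [9] for other objections to the Gaussian kernel.

### 5.2 The Gaussian Kernel Is the Only Exception

**Theorem 5.** *Suppose that $k$ is not Gaussian. Let $N=\lfloor m^\kappa\rfloor$, where $\kappa>0$ is not an integer. Then $\sigma_*^2(N)\asymp1/N$ as $m\to\infty$.*

*Proof.* The upper bound is (1). For the lower bound, put $q=\lfloor\kappa\rfloor$. Suppose that, along some sequence of dimensions, there are rules $\mu$ with at most $N$ points and $Ne(\mu)^2\to0$.

Apply (4) with two fixed disjoint compact intervals in $(0,\infty)$ of positive $\rho$-measure, and pass to a subsequence. We obtain $s\to s_0$ and $t\to t_0$, with $0<s_0<t_0$, such that $Ne_s(\mu)^2\to0$ and $Ne_t(\mu)^2\to0$.

Consider the function
$$M(v)=\int e^{-v|x|^2/2}\,\mathrm d\mu(x).$$
Its analogue for $\nu$ is $(1+v/m)^{-m/2}$, which converges to $e^{-v/2}$ locally uniformly, together with all derivatives. By (5), the function $|x|^{2j}e^{-t|x|^2/2}$ has norm $O(m^{j/2})$ in $\mathcal H(k_t)$. Since $m^q\le N$, it follows that
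$$M(s)\to e^{-s_0/2},\qquad M^{(j)}(t)\to(-\tfrac12)^je^{-t_0/2}\quad(0\le j\le q). \tag{14}$$

We next show that $M^{(q+1)}$ is small. Let
$$k^>(x,y)=e^{-t(|x|^2+|y|^2)/2}\sum_{p\ge2q+2}\frac{(t\,x\cdot y)^p}{p!}.$$
Taylor's formula with integral remainder gives
$$k^>=\frac1{(2q+1)!}\int_0^tv^{2q+1}\psi_v^2\,\mathrm dv,\qquad \psi_v(x,y)=(x\cdot y)^{q+1}e^{-t(|x|^2+|y|^2)/4+(t-v)x\cdot y/2}.$$
Each $\psi_v$ is positive semi-definite, and $\psi_v(x,x)=|x|^{2q+2}e^{-v|x|^2/2}$. Let $\|\eta\|_>^2=\iint k^>\,\mathrm d\eta\,\mathrm d\eta$. By Lemma 5,
$$N\|\mu\|_>^2\ge\frac{4^{q+1}}{(2q+1)!}\int_0^tv^{2q+1}M^{(q+1)}(v)^2\,\mathrm dv. \tag{15}$$

The kernel $k_t-k^>$ is positive semi-definite, so $\|\nu-\mu\|_>\le e_t(\mu)$. The integral representation also gives $0\le k^>\le(t\,x\cdot y)^{2q+2}/(2q+2)!$. Hence $\|\nu\|_>^2=O(m^{-q-1})=o(1/N)$.

The left side of (15) therefore tends to zero, and so does $\int_s^t|M^{(q+1)}(v)|^2\,\mathrm dv$. Expand $M(s)$ about $t$ to order $q$, with integral remainder, and use (14). In the limit,
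$$e^{-s_0/2}=e^{-t_0/2}\sum_{j=0}^q\frac{((t_0-s_0)/2)^j}{j!}.$$
This is impossible, because $t_0>s_0$ makes the right side strictly smaller than the left. ∎

**Corollary 2.** *Let $k$ be any kernel of the form (2). Let $N=\lfloor m^\kappa\rfloor$, where $\kappa>0$ is not an integer, and put $q=\lfloor\kappa\rfloor$. As $m\to\infty$, the ratio $\sigma_{\rm FS}^2(N)/\sigma_*^2(N)$ tends to $1$ if $k$ is Gaussian and to infinity otherwise. If $k$ is multi-scale, the ratio is $m^{\kappa-\lceil q/2\rceil+o(1)}$.*

*Proof.* The Gaussian case is Theorem 4. For any other kernel, Lemma 1, Theorem 1(b) and (1) show that the ratio is at least a constant multiple of $m^{\kappa-q}$. The last claim combines Theorems 3 and 5. ∎

## 6 Discussion

Full symmetry removes the cubic cost of Bayesian cubature. In high dimension it also forces the points to be sparse, and sparse points cannot serve two nearby length-scales at once. For the usual non-Gaussian isotropic priors, the posterior standard deviation under the best fully symmetric design decays roughly like $N^{-1/4}$, against $N^{-1/2}$ for random points. No choice of generators or weights avoids this.

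The results concern isotropic priors, under which all coordinates are equally important. They do not rule out good performance on integrands of low effective dimension. We have not optimised the constants, and the bounds are not intended as numerical estimates in a particular dimension.

Three questions remain open.

*First*, the upper bound $N^{-1/2+o(1)}$ is proved only for $\log N=m^{o(1)}$, whereas the lower bound of Corollary 1 extends to exponential budgets.

*Second*, some non-Gaussian kernels are not multi-scale, namely those for which any two support points of $\rho$ differ by a factor of at least two. For these, Theorems 1 and 2 place the exponent between $\lceil q/2\rceil$ and $q$, and we have not determined it.

*Third*, the reduction of the linear system in [11, 12] works equally for orbits of any finite group that preserves $k$ and $\nu$. A smaller group can have small orbits whose points are not sparse. It would be valuable to know whether some such group achieves variance $O(1/N)$ for every polynomial budget while keeping the number of orbits at $N^{o(1)}$.
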